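\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\AP}{\mbox{\textit{ACCESS-POINT}}}
\newcommand{\SYS}{\textit{SYSTEM}}
\newcommand{\CL}{\textit{CLIENT}$_n$}

\begin{document}
\title{A Short Proof of Convergence and Optimality of Weighted
Transmission for Delay Constrained QoS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Hou and Kumar on
utility maximization for wireless clients with deadlines. In their
model, an access point holds one packet per client in each period, and
transmissions succeed independently, with a fixed positive probability
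for each client. The theorem says that the delivery ratios converge
almost surely under every generalized transmission time policy, and
that for the weighted transmission policy with positive bids the limit
maximizes the bid-weighted sum of their logarithms.

We identify the limiting workload as the projection of a single point
onto the feasible region, and obtain convergence by adding two
inequalities. One of them, used a second time, gives optimality. The
proof is self-contained and needs neither approachability theory,
Lagrange multipliers, nor submodularity. It also bounds the mean square
error after $k$ periods by $O(1/k)$. Finally, we recover the explicit
formula for the limit, both fairness properties, and the decomposition
of the utility maximization problem, each in a few lines.
\end{abstract}

\section{Introduction}
\label{section:introduction}

We study an access point (AP) that sends packets with deadlines to
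wireless clients over unreliable channels. Hou and Kumar \cite{HK}
showed that the total utility of the clients is maximized at any
positive fixed point of a bidding game. In each round of this game, the
AP receives positive bids $\rho_n$ and has to provide the delivery
ratios $q_n$ that maximize $\sum_n\rho_n\log q_n$.

Their main result is that the AP can do so without knowing the
channels. It suffices to favor, in each period, the clients that have
so far received the fewest time slots per unit of bid. The result has
two parts. Every policy in a certain class of priority policies
converges almost surely \cite[Theorem~5 and Corollary~1]{HK}, and the
limit of the policy just described is optimal \cite[Theorem~6]{HK}.

The original proof starts by building a chain of client sets through
repeated minimization of a ratio. For each set in the chain, it
verifies Blackwell's approachability condition, by changing coordinates
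and comparing the policy with a modified priority order. It then shows
that the approachable sets share only one feasible point. Optimality is
proved by constructing Lagrange multipliers along the chain, and
proportional fairness by a separate induction.

We do not build the chain. Adding the same amount to every client's
priority score leaves a policy unchanged. Each policy in the class can
therefore be viewed as serving the largest weighted debt first, where
debts are measured against a demand $z$ so large that they are never
negative. Let $w^*$ be the feasible workload nearest to $z$. The
sorting of debts gives one inequality and the choice of $w^*$ gives
another. Their sum says that the cumulative work has no drift away from
$kw^*$, where $k$ counts periods. Convergence follows from a second
moment estimate.

Our contribution is this proof. It covers the whole class of policies,
with arbitrary non-anticipating tie-breaking, and adds a rate of
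convergence, which \cite{HK} examines only by simulation. The complete
argument consists of (\ref{eq:conservation}), Lemmas
\ref{lemma:sorting}--\ref{lemma:delivery}, and the proofs of Theorems
\ref{theorem:convergence} and \ref{theorem:optimal}. No result of
\cite{HK} or of its predecessor \cite{HBK} is assumed.

Section \ref{section:related} credits the ideas we use and compares
other routes to the theorem. Section \ref{section:model} sets up the
model and proves the three lemmas. Section \ref{section:utility} states
the optimization problems and, for completeness, reproves their
decomposition. Section \ref{section:scheduling} proves the main
theorem and its consequences. Section \ref{section:conclusion} closes
with some remarks.

\section{Related Work}
\label{section:related}

The model and its feasibility condition are due to Hou, Borkar, and
Kumar \cite{HBK}. The policies and the theorems reproved here are due
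to Hou and Kumar \cite{HK}, whose decomposition follows Kelly
\cite{Kelly}. We keep two of their arguments: the observation that
clients with lower limiting scores eventually keep priority, and the
deduction of max-min fairness from it.

That a max-weight policy in overload converges to a projection is known
in queueing theory. Shah and Wischik \cite{SW} have characterized the
growth of overloaded queues in fluid models. Chan, Armony, and Bambos
\cite[Theorem~3.1]{CAB} have shown, for finitely many deterministic
service vectors, that the growth rate minimizes a weighted quadratic.
Their proof analyzes subsequential limits and excursions between cones.
This is the closest precedent for our description of the limit.

Stolyar \cite{Stolyar} has analyzed gradient scheduling by fluid
limits. Neely \cite{Neely} has treated it as a stochastic Frank--Wolfe
method, with mean square error $O((\log k)/k)$ for smooth, strongly
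concave utilities. Lacoste-Julien, Lindsten, and Bach
\cite[Appendix~G]{LLB} have noted that the logarithm disappears for the
quadratic objective of kernel herding. On polymatroids, which arise
from conservation laws in scheduling \cite{SY}, Edmonds \cite{Edmonds}
has shown that sorting optimizes linear functions, and Fujishige
\cite{Fujishige} has characterized the base of least weighted norm by
its tight level sets. Harb, Quanrud, and Chekuri \cite{HQC} have
combined these facts with the Frank--Wolfe method.

We know of no later proof written for the theorem of \cite{HK}. The
shortest alternative we can assemble from the works above checks
submodularity, uses Edmonds' theorem to recognize a Frank--Wolfe step,
bounds the objective gap, converts that bound to a distance, upgrades
to almost sure convergence, and applies Fujishige's theorem to pass to
the logarithmic objective. Our proof estimates the distance directly
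and reads the level sets off the policy. Of that route it keeps only
the one-line half of the greedy theorem (Lemma \ref{lemma:sorting}) and
the almost sure upgrade.

The tools themselves are classical. Lemma \ref{lemma:drift} is the
squared distance recursion of Blackwell \cite{Blackwell} for a target
consisting of one point, followed by the textbook passage through
perfect squares. Adding the optimality inequalities of an iterate and
of a solution is a standard device for variational inequalities.

\section{System Model and Basic Lemmas}
\label{section:model}

There are $N$ clients. Time is divided into periods $k=0,1,\dots$ of
$\tau\geq1$ slots each. At the start of a period the AP receives one
packet for each client, and at its end the undelivered packets are
discarded. In each slot the AP may transmit one undelivered packet. A
transmission to client $n$ succeeds with probability $p_n\in(0,1]$,
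independently of the past. Policies may be randomized, but do not see
future outcomes. The AP \emph{follows a priority order} in a period if
it always transmits the first undelivered packet in that order, idling
only when none is left.

Let $u_n(k)$ be the number of slots spent on client $n$ before period
$k$, and $d_n(k)$ the number of its packets delivered before period
$k$. The work done in period $k$ is $x(k):=u(k+1)-u(k)$. We call
$u(k)/k$ the \emph{workload} and $d(k)/k$ the vector of \emph{delivery
ratios}. For a vector $v$ and a set $S$ of clients, write
$v_S:=\sum_{n\in S}v_n$.

We may generate the channel outcomes by drawing the number $G_n(k)$ of
attempts that the packet of client $n$ in period $k$ would need. These
variables are independent and geometric, with means $1/p_n$. The
packets of $S$ can use at most $G_S(k)$ slots. If they precede all
others, they use every slot until they are delivered. Hence
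\begin{equation}\label{eq:conservation}
x_S(k)\leq\min\{\tau,G_S(k)\},
\end{equation}
\emph{with equality if the AP follows a priority order in period $k$ of
which $S$ is an initial segment.}

Let $f(S):=\E\min\{\tau,G_S(0)\}$. In the notation of \cite{HK},
$f(S)=\tau-I_S$, where $I_S$ is the mean idle time in a period when
only $S$ is served. Note that $f(\emptyset)=0$, and $f(S)\geq1$ for all
other $S$.

\begin{definition}
The \emph{feasible region} is the compact convex set
\[
P:=\{w\in\mathbb{R}^N: w\geq0,\ w_S\leq f(S)\text{ for all }S\}.
\]
A set $S$ is \emph{tight} for a vector $v$ if $v_S=f(S)$.
\end{definition}

The corresponding set of delivery ratios is $Q:=\{[p_nw_n]:w\in P\}$.
It contains a positive vector, and lies in $[0,1]^N$ because
$f(\{n\})\leq1/p_n$. That $Q$ is exactly the set of attainable
requirements will come out as Corollary \ref{corollary:feasible}.

\begin{lemma}\label{lemma:sorting}
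Let $c\geq0$ be a vector, and suppose that $S(s):=\{n:c_n>s\}$ is tight
for $v$ for every $s\geq0$. Then $\sum_nc_n(w_n-v_n)\leq0$ for all
$w\in P$.
\end{lemma}
\begin{IEEEproof}
Since $c_n=\int_0^\infty 1\{c_n>s\}\,ds$, the sum equals
$\int_0^\infty[w_{S(s)}-f(S(s))]\,ds\leq0$.
\end{IEEEproof}

\begin{lemma}\label{lemma:drift}
Let $D(0)=0,D(1),\dots$ be random vectors in a finite-dimensional inner
product space. Suppose that the increments $\Delta(k):=D(k+1)-D(k)$
satisfy $\|\Delta(k)\|\leq B$ for a constant $B$, and
$\E\ip{D(k)}{\Delta(k)}\leq0$. Then $\E\|D(k)\|^2\leq B^2k$, and
$D(k)/k\to0$ almost surely.
\end{lemma}
\begin{IEEEproof}
Expanding the square gives $\E\|D(k+1)\|^2\leq\E\|D(k)\|^2+B^2$, and
hence the first claim. It follows that
$\E\sum_{j\geq1}\|D(j^2)/j^2\|^2<\infty$, so $D(j^2)/j^2\to0$ almost
surely. For $j^2\leq k<(j+1)^2$, we have
$\|D(k)\|/k\leq(\|D(j^2)\|+2jB)/j^2$.
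\end{IEEEproof}

\begin{lemma}\label{lemma:delivery}
Under any policy, $(d_n(k)-p_nu_n(k))/k\to0$ almost surely.
\end{lemma}
\begin{IEEEproof}
Consider the number of successes of client $n$ minus $p_n$ times its
number of attempts. In each slot it changes by at most one, with
conditional mean zero. Apply Lemma \ref{lemma:drift}, with time counted
in slots.
\end{IEEEproof}

\section{Utility Maximization and the Bidding Game}
\label{section:utility}

Client $n$ has a utility $U_n$ that is increasing, concave, and
continuously differentiable on $(0,1]$, with
$U_n(0):=U_n(0+)\geq-\infty$. Given bids $\rho\geq0$ and a price
$\psi_n>0$, the three problems of \cite{HK} are:
\begin{align*}
&\textbf{SYSTEM:}&&\max_{q\in Q}\ \textstyle\sum_nU_n(q_n),\\
&\textbf{CLIENT}_n\textbf{:}&&
 \max_{0\leq r\leq\psi_n}\ U_n(r/\psi_n)-r,\\
&\textbf{ACCESS-POINT:}&&\max_{q\in Q}\ \textstyle\sum_n\rho_n\log q_n.
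\end{align*}
Terms with $\rho_n=0$ are omitted from the last sum. The next theorem,
which is \cite[Theorem~2]{HK}, explains the role of \AP. It is not used
in Section \ref{section:scheduling}.

\begin{theorem}\label{theorem:decomposition}
There are vectors $q,\rho,\psi\geq0$ with $\rho_n=\psi_nq_n$ for all
$n$ such that
\begin{enumerate}[(i)]
\item $\rho_n$ solves \CL{} whenever $\psi_n>0$;
\item $q$ solves \AP{} for the bids $\rho$.
\end{enumerate}
For any positive vectors with these properties, $q$ solves \SYS.
\end{theorem}
\begin{IEEEproof}
Suppose that $q\in Q$, $\psi\geq0$, $\rho_n=\psi_nq_n$, and $\psi_n=0$
whenever $q_n=0$. The concave objective of \AP{} then has gradient
$\psi$ at $q$, so (ii) is equivalent to
\begin{equation}\label{eq:price}
\textstyle\sum_n\psi_n(q'_n-q_n)\leq0\quad\text{for all }q'\in Q.
\end{equation}

For existence, let $q$ solve \SYS. A solution exists by compactness,
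and its value is finite since $Q$ contains a positive vector. Put
$\psi_n:=U_n'(q_n)$ if $q_n>0$, and $\psi_n:=0$ otherwise. Concavity
gives (i). In checking (\ref{eq:price}) we may set $q'_n=0$ wherever
$q_n=0$, since this keeps $q'$ in $Q$ and does not change the sum. The
sum is then the derivative of the total utility from $q$ toward $q'$,
which is at most zero.

For the last claim, (i) gives
$U_n(q'_n)-U_n(q_n)\leq\psi_n(q'_n-q_n)$ for every $q'\in Q$. Sum over
$n$ and use (\ref{eq:price}).
\end{IEEEproof}

In the bidding game, the AP solves \AP, after which client $n$ sets
$\psi_n=\rho_n/q_n$ and moves its bid a fixed positive fraction of the
way to a solution of \CL. A fixed point with positive $\rho$ and $q$
satisfies (i) and (ii), and so maximizes the total utility. This is
\cite[Theorem~3]{HK}.

\section{The Scheduling Policy for \AP}
\label{section:scheduling}

We first prove convergence for the general class of policies. We then
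specialize to weighted transmission, and prove optimality and fairness.

\begin{definition}[\cite{HK}]
Fix $a_n>0$ and $b_n\geq0$ for each client. In period $k$, a
\emph{generalized transmission time policy} follows a priority order
that lists the clients from lowest to highest \emph{score}
\[
\sigma_n(k):=a_nu_n(k)-b_nk\tau,
\]
with ties broken arbitrarily at the start of the period. For positive
bids $\rho$, the \emph{weighted transmission} (WT) policy is the case
$a_n=1/\rho_n$, $b_n=0$.
\end{definition}

\subsection{Convergence of Generalized Transmission Time Policies}

Let $A:=\max_na_n$, and define
\[
\ip{v}{v'}:=\sum_na_nv_nv'_n,\qquad
z_n:=\frac{\tau(b_n+A)}{a_n}\geq\tau.
\]
Let $w^*$ be the point of $P$ nearest to $z$ in the norm of this inner
product. Moving from $w^*$ toward any $w\in P$ cannot reduce the
distance to $z$, so
\begin{equation}\label{eq:projection}
\ip{z-w^*}{w-w^*}\leq0\quad\text{for all }w\in P.
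\end{equation}
Put $q^*_n:=p_nw^*_n$ and $y_n:=a_nw^*_n/\tau-b_n$.

\begin{theorem}\label{theorem:convergence}
Under any generalized transmission time policy:
\begin{enumerate}[(i)]
\item $u(k)/k\to w^*$ and $d(k)/k\to q^*$ almost surely, and
$\E\|u(k)/k-w^*\|^2\leq2A\tau^2/k$ for all $k\geq1$;
\item for every real $\theta$, the set $\{n:y_n\leq\theta\}$ is tight
for $w^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\pi$ be the conditional mean of $x(k)$, given the past and the
order chosen for period $k$. By (\ref{eq:conservation}), $\pi\in P$,
and every initial segment of the order is tight for $\pi$. The weighted
debts
\[
c_n:=a_n(kz_n-u_n(k))=k\tau A-\sigma_n(k)
\]
are non-negative, since $u_n(k)\leq k\tau$, and are non-increasing
along the order. Thus Lemma \ref{lemma:sorting}, with $v=\pi$ and
$w=w^*$, gives
\[
\ip{u(k)-kz}{\pi-w^*}\leq0.
\]
Adding $k$ times (\ref{eq:projection}) with $w=\pi$ cancels $z$:
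\begin{equation}\label{eq:key}
\ip{u(k)-kw^*}{\pi-w^*}\leq0.
\end{equation}
The process $D(k):=u(k)-kw^*$ has increments $\Delta(k)=x(k)-w^*$, so
(\ref{eq:key}) yields $\E\ip{D(k)}{\Delta(k)}\leq0$. Both $x(k)$ and
$w^*$ are non-negative with sum at most $\tau$, so
$\|\Delta(k)\|^2\leq2A\tau^2$. Lemmas \ref{lemma:drift} and
\ref{lemma:delivery} now give (i).

By (i), $\sigma_n(k)/(k\tau)\to y_n$. Almost surely, therefore,
$S=\{n:y_n\leq\theta\}$ is an initial segment in all but finitely many
periods, and in those periods $x_S(k)=\min\{\tau,G_S(k)\}$. Averaging
over periods gives $w^*_S=f(S)$, by the strong law of large numbers.
\end{IEEEproof}

The next two corollaries are not needed for optimality. The first shows
that $w^*$ obeys the recursion by which \cite{HK} defines the limit.
Let $\theta_1<\dots<\theta_K$ be the distinct values of the $y_n$, and
put $H_0:=\emptyset$ and $H_j:=\{n:y_n\leq\theta_j\}$. By definition,
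\[
q^*_n=\tau p_n\frac{b_n+\theta_j}{a_n}
\quad\text{for }n\in H_j\setminus H_{j-1}.
\]

\begin{corollary}\label{corollary:formula}
For $1\leq j\leq K$, the minimum over $S\supsetneq H_{j-1}$ of
\[
R_j(S):=\frac{(I_{H_{j-1}}-I_S)/\tau
-\sum_{n\in S\setminus H_{j-1}}b_n/a_n}
{\sum_{n\in S\setminus H_{j-1}}1/a_n}
\]
is $\theta_j$, and $H_j$ is the unique maximal minimizer.
\end{corollary}
\begin{IEEEproof}
Let $T:=S\setminus H_{j-1}$. Since $H_{j-1}$ is tight for $w^*$, we have
$I_{H_{j-1}}-I_S=f(S)-w^*_{H_{j-1}}\geq w^*_T$. Hence
\[
R_j(S)\geq\frac{\sum_{n\in T}y_n/a_n}{\sum_{n\in T}1/a_n}\geq\theta_j.
\]
Both steps are equalities for $S=H_j$, and the second is strict unless
$S\subseteq H_j$.
\end{IEEEproof}

The second corollary is the feasibility condition of \cite{HBK}.

\begin{corollary}\label{corollary:feasible}
Let $q\geq0$. Some policy achieves $\liminf_kd_n(k)/k\geq q_n$ for all
$n$, almost surely, if and only if $q\in Q$.
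\end{corollary}
\begin{IEEEproof}
Put $w_n:=q_n/p_n$. If such a policy exists, then Lemma
\ref{lemma:delivery}, (\ref{eq:conservation}), and the strong law give
$w_S\leq\liminf_ku_S(k)/k\leq f(S)$ for all $S$. Conversely, let
$w\in P$, and take $a_n=1$ and $b_n=w_n/\tau$, so that $\tau y=w^*-w$.
Since $H_1$ is tight, $\tau\theta_1|H_1|=f(H_1)-w_{H_1}\geq0$. Thus
$y\geq0$, that is, $q^*\geq q$.
\end{IEEEproof}

\subsection{Optimality of the Weighted Transmission Policy}

\begin{theorem}\label{theorem:optimal}
For any positive bids $\rho$, the limit $q^*$ of the delivery ratios
under the WT policy is positive and solves \AP.
\end{theorem}
\begin{IEEEproof}
Here $y_n=w^*_n/(\tau\rho_n)$. The clients with the smallest $y_n$ form
a non-empty tight set, so their total workload is at least one. Hence
$\min_ny_n>0$, and $w^*$ is positive.

Take $c_n:=\rho_n/w^*_n=1/(\tau y_n)$. Each set $\{n:c_n>s\}$ has the
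form $\{n:y_n\leq\theta\}$, and so is tight for $w^*$ by Theorem
\ref{theorem:convergence}(ii). Lemma \ref{lemma:sorting} gives
\begin{equation}\label{eq:fair}
\sum_n\rho_n\frac{w_n-w^*_n}{w^*_n}\leq0\quad\text{for all }w\in P.
\end{equation}
For $q=[p_nw_n]\in Q$, the inequality $\log t\leq t-1$ now yields
\[
\sum_n\rho_n\log\frac{q_n}{q^*_n}
\leq\sum_n\rho_n\Bigl(\frac{w_n}{w^*_n}-1\Bigr)\leq0.
\]
Since $q^*\in Q$, it is optimal.
\end{IEEEproof}

\subsection{Fairness of the Limiting Delivery Ratios}

The two fairness properties of \cite[Theorems~7 and~8]{HK} follow at
once.

\begin{corollary}\label{corollary:fair}
Let $w^*$ be the limiting workload of the WT policy with positive bids
$\rho$, and let $w\in P$. Then:
\begin{enumerate}[(i)]
\item (weighted proportional fairness)
$\sum_n\rho_n(w_n-w^*_n)/w^*_n\leq0$;
\item (weighted max-min fairness) if $w_i>w^*_i$, then $w_j<w^*_j$ for
some $j$ with $w^*_j/\rho_j\leq w^*_i/\rho_i$.
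\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part (i) is (\ref{eq:fair}). For (ii), the set $S=\{j:y_j\leq y_i\}$
contains $i$ and is tight for $w^*$. Thus $w_S\leq w^*_S$, and the gain
of client $i$ is offset by a loss elsewhere in $S$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{section:conclusion}

We have shown that, in the model of Section \ref{section:model}, the
workload of each generalized transmission time policy converges to a
weighted projection onto the feasible region. The proof rests on
(\ref{eq:key}), the sum of a sorting inequality and a projection
inequality. The chain of sets from which the original proof starts
appears afterwards, as the level sets of the limiting scores.
Optimality and proportional fairness of the WT policy both come from
the single inequality (\ref{eq:fair}).

The convergence results, including the $O(1/k)$ bound, concern fixed
bids. As in \cite{HK}, the statement about the bidding game concerns
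its positive fixed points, and we make no claim that the bids
themselves converge.

\end{document}
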